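\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[colorlinks=true]{hyperref}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Nk}{\mathcal{N}_k}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sample-optimal Multiclass Multicalibration under $\ell_1$ Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
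Known algorithms that multicalibrate a $k$-class predictor under the
$\ell_1$ error (ECE) use a number of samples exponential in $k$, and this
has motivated a series of weaker definitions. We determine the sample
complexity under the $\ell_1$ error itself, for all $k$ and $\eps$, up to a
universal constant factor in $\eps$. It is governed by the \emph{Euclidean}
packing number of the probability simplex. With polynomially many groups, it
is $k^{\Theta(1/\eps^2)}$ when $k\ge\eps^{-3}$, and hence polynomial in $k$
for every fixed error. It is $(\Theta(1)/(\eps\sqrt k))^{k+1}$ when $\eps$
is small compared to $1/\sqrt k$. The same expression gives the optimal
number of rounds for online multicalibration against an adaptive adversary.
One algorithm attains both bounds while preserving the accuracy of a given
predictor. Its main step rounds a forecast by sampling labels from it and
predicting the next sampled label.
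\end{abstract}

\section{Introduction}

A predicted distribution over $k$ labels can be taken at face value if it is
calibrated: among the inputs that receive the prediction $v$, the label is
distributed according to $v$ \cite{Dawid82,FV98}. Multicalibration
\cite{HKRR18} asks for this property on each group in a family $\cG$ of
possibly overlapping groups. The standard way to measure a violation is the
$\ell_1$ error, or expected calibration error (ECE), which adds up the bias
on a group over all prediction values and all classes.

The obstacle in the multiclass setting is the number of prediction values.
An $\eps$-net of the simplex in the $\ell_1$ norm has
$(\Theta(1)/\eps)^{k-1}$ points, and algorithms that control the bias at
each of them use about $(\Theta(1)/\eps)^{k+1}$ samples. Even testing
calibration takes exponentially many samples \cite{GHR24}. Work on many
classes has therefore weakened the definition, for example by allowing only
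low-degree tests \cite{GKSZ22} or by bounding the error of each bin
separately \cite{HJZ23}. Bairaktari and Nguyen \cite{BN25} asked whether a
weakening is needed to avoid the exponential dependence on $k$. They gave an
efficient algorithm for calibration under an $\ell_p$ error for every $p>1$,
and proposed multicalibration as a direction for future work.

In this work we settle this question for multicalibration at the endpoint
$p=1$, where the definition is strongest. Given a predictor $f$ and a family
$\cG$, we want a predictor with two properties:
\begin{enumerate}
\item Its $\ell_1$ calibration error on every group of $\cG$ is at most $\eps$.
\item Its squared error exceeds that of $f$ by at most $\eps$.
\end{enumerate}
The cost of this task is described by the function
\begin{equation}\label{eq:N}
\Nk(\eps)=\begin{cases}
(ek\eps^2)^{1/\eps^2} & \text{if } 1/\sqrt k\le\eps\le1,\\[2pt]
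e^k\,(\eps\sqrt k)^{-(k-1)} & \text{if } 0<\eps\le1/\sqrt k.
\end{cases}
\end{equation}
Up to a constant factor in $\eps$, this is the packing number of the simplex
in the Euclidean norm (cf.\ \cite{Schutt84}). For large $k$ it is far
smaller than the packing number in the $\ell_1$ norm, in which the error is
measured.

\begin{thm}[Informal version of Theorems \ref{thm:main} and \ref{thm:lower}]
For families of $M\ge\mathrm{poly}(1/\eps)\log k$ groups, the sample
complexity of $k$-class multicalibration with $\ell_1$ error $\eps$ is
\[
\Theta\left(\frac{\Nk(\Theta(\eps))+\log M}{\eps^2}\right),
\]
where all constants are universal. The same expression is the optimal number
of rounds in the adversarial online setting. The upper bounds achieve both
properties above, and the lower bounds use only the first.
\end{thm}

For polynomially many groups, the bound reads
\[
k^{\Theta(1/\eps^2)}\quad\text{if } k\ge\eps^{-3},
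\qquad\qquad
\left(\frac{\Theta(1)}{\eps\sqrt k}\right)^{k+1}\quad\text{if } \eps\le c/\sqrt k,
\]
for a small constant $c$. So at any fixed error, no weakening is needed to
obtain a polynomial dependence on the number of classes. The degree of the
polynomial, however, must grow like $1/\eps^2$. The theorem allows
randomized predictors. Theorem~\ref{thm:det} shows that deterministic
predictors also attain $k^{O(1/\eps^2)}$.

\subsection{Our techniques}

Membership in a group is a single bit, and one bit cannot be informative
about many labels in a row. Suppose that we knew the label distribution $p$
of each input. Draw imaginary labels $z_1,\dots,z_m$ from $p$, pick a random
$J<m$, and predict the conditional distribution of $z_{J+1}$ given
$z_1,\dots,z_J$ over the whole population. By the chain rule, any group has
conditional mutual information at most $(\ln2)/m$ with $z_{J+1}$. This
predictor therefore has $\ell_1$ error $O(1/\sqrt m)$ on every group,
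although its predictions may be far from $p$ in the $\ell_1$ norm. A
prediction depends only on the multiset of sampled labels, so there are at
most $\binom{k+m}{m}$ values. Since there are few values, we can afford to
replace the unknown $p$ by a forecast that is unbiased on each of them. When
$\eps<1/\sqrt k$, we first round $p$ down to a grid and apply the same idea
to the remainder.

Against an adversary there is no population to condition on, and the law of
the imaginary labels has to be guessed from the past. Our second observation
is that a crude guess is enough. A constant KL error on the whole string
$z_1,\dots,z_m$ is an error of only $O(1/m)$ per label. For the same reason,
the choice of the guess may depend on the string itself, provided that it
reveals only $O(1)$ bits about it. We take the guesses from earlier time
intervals of many lengths and choose among those under which the sampled
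string is not over-represented.

For the lower bound, we build groups from sines and cosines of linear
functions. Integrating their calibration constraints over the frequency
shows that most predictions must lie within Euclidean distance $O(\eps)$ of
the true label distribution. On a Euclidean packing, the learner then cannot
pool different points, and it needs about $1/\eps^2$ samples for each of them.

\subsection{Related work}

For binary labels, Collina, Lu, Noarov and Roth \cite{CLNR26} showed that
the sample complexity of multicalibration is $\tilde\Theta(\eps^{-3})$. The
online rate is the same \cite{NRRX25,CLNR26online}, and Noarov and Roth
\cite{NR26} attained the batch rate with deterministic predictors. At $k=2$,
our theorem recovers the rate $\eps^{-3}$. Our lower bound shares the plan
of \cite{CLNR26}, which is to force a multicalibrated predictor to estimate
the label distribution. Their construction needs fewer groups. Lu et al.\
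\cite{LBPK26} study several properties predicted jointly, with constants
that depend on their number, and Huang et al.\ \cite{HMRZ26} give
instance-adaptive online bounds for multiple classes. To our knowledge,
earlier worst-case bounds for the full multiclass definition, such as those
that follow from \cite{GKRSW22,GKSZ22,DLLT23}, are exponential in $k$. Hu
and Vadhan \cite{HV25} prove exponential complexity lower bounds for
vector-valued distinguishers. This is consistent with our result, which
concerns groups.

Without groups, Peng \cite{Peng25} and Fishelson et al.\ \cite{FGMS25}
showed that online calibration is possible in $k^{\tilde O(1/\eps^2)}$
rounds. Fishelson and Mohri \cite{FM26} improved this to $k^{O(1/\eps)}$;
see also \cite{Sharp27}. We extend the polynomial dependence on $k$ to
arbitrary families of groups, and show that the improved exponent does not
extend. The idea of predicting from earlier intervals in a tree comes from
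\cite{Peng25,FGMS25} and the swap regret algorithms of \cite{DDFG24,PR24}.

Conditioning on a random number of samples to remove correlations is known
as pinning, or correlation rounding \cite{Montanari08,RT12}. Our internal
forecasts use a known method, which combines exponential weights over tests
\cite{LNPR22,NRRX25} with an expected variational inequality
\cite{ZAT25,FP26}. The grid of rounded-down distributions is that of
\cite{BN25}.

\section{Preliminaries}\label{sec:prelim}

Let $\X$ be the feature space, let $k\ge2$, and let $\Delta_k$ be the simplex
of distributions on $[k]$. We identify the label $j$ with the basis vector
$e_j$. A \emph{group} is a function $g:\X\to\{0,1\}$, and $\cG$ is a finite
nonempty family of groups. A \emph{randomized predictor} $h$ maps $x$ to a
random $v\in\Delta_k$, which is independent of the label given $x$. As in
\cite{BN25}, $R_\lambda(p)$ is obtained by rounding each coordinate of $p$
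down to a multiple of $1/\lambda$.

\begin{lem}\label{lem:N}
For all $k\ge2$ and $\eps\in(0,1]$ the following hold.
\begin{enumerate}
\item $\Delta_k$ contains at least $\Nk(\eps)$ points with pairwise
Euclidean distances at least $\eps/3000$.
\item $\ln\Nk(\eps)\le\eps^{-2}\ln(ek)$.
\item If $k\eps^2\ge1$, then $\Nk(\eps)^{64}\le\Nk(c_0\eps)$, for every
sufficiently small universal constant $c_0>0$.
\end{enumerate}
\end{lem}

We write $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information in
nats and $P_{z\mid W}$ for the conditional law of $z$ given $W$. We use the
chain rule for KL divergence and Pinsker's inequality
$\|P-Q\|_1^2\le2\,\KL(P\|Q)$. For nonnegative vectors $a,b$ of $\ell_1$ norm
at most one and a label $y$,
\begin{equation}\label{eq:lip}
\|a-y\|_2^2-\|b-y\|_2^2\le2\sqrt2\,\|a-b\|_2.
\end{equation}
We also use the following case of the Azuma--Hoeffding inequality.

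\begin{lem}[\cite{Hoeffding63}]\label{lem:azuma}
Let $S_1,\dots,S_T\in[-2,2]$ be adapted to a filtration $(\mathcal F_t)$.
Each of the two events
$\pm\sum_t(S_t-\E[S_t\mid\mathcal F_{t-1}])\ge3\eps T$ has probability at
most $e^{-\eps^2T}$.
\end{lem}

\section{Multiclass Multicalibration under $\ell_1$ Error}\label{sec:main}

\begin{defn}
Let $(x,y)\sim D$ and $v\sim h(x)$. The $\ell_1$ multicalibration error of
$h$ is
\[
\Err(h,\cG)=\max_{g\in\cG}\E\big\|\E[g(x)(y-v)\mid v]\big\|_1
=\max_{g\in\cG}\ \sup_{a:\Delta_k\to[-1,1]^k}\E\big[g(x)\ip{a(v)}{y-v}\big].
\]
In round $t$ of the online setting, an adversary chooses $(x_t,y_t)$ based on
the earlier rounds. The forecaster sees $x_t$, outputs a random
$v_t\in\Delta_k$, and then sees $y_t$. Its error after $T$ rounds is
\[
\Err_T(\cG)=\max_{g\in\cG}\frac1T\sum_{v}
\Big\|\sum_{t:\,v_t=v}g(x_t)(y_t-v)\Big\|_1.
\]
\end{defn}

We condition on the exact prediction. Merging predictions into bins can only
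decrease the error. Hence $\Err$ also bounds the $\ell_p$ error of
\cite{BN25} on every group, for every $p\ge1$ and every bin width.

\begin{thm}\label{thm:main}
There are universal constants $c_1,C_1>0$ with the following property. Fix
$k\ge2$, $\eps,\delta\in(0,1)$, a family $\cG$, a predictor
$f:\X\to\Delta_k$, and an integer
\[
T\ge C_1\,\frac{\Nk(c_1\eps)+\ln(|\cG|/\delta)}{\eps^2}.
\]
\begin{enumerate}
\item There is an online forecaster that, against any adversary, with
probability at least $1-\delta$ has $\Err_T(\cG)\le\eps$ and
$\sum_t\|v_t-y_t\|_2^2\le\sum_t\|f(x_t)-y_t\|_2^2+\eps T$.
\item There is an algorithm that, given $T$ samples from any $D$, with
probability at least $1-\delta$ returns a randomized predictor $h$ with
$\Err(h,\cG)\le\eps$ and $\E\|h(x)-y\|_2^2\le\E\|f(x)-y\|_2^2+\eps$.
\end{enumerate}
Both use a number of real-number operations polynomial in $T$ and $|\cG|$.
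\end{thm}

\begin{thm}\label{thm:lower}
There are universal constants $c_2,C_2>0$ with the following property. For
all $k\ge2$, $\eps\le1/C_2$ and $M\ge C_2\,\eps^{-5}\ln k$, there is a family
$\cG$ of at most $M$ groups on a finite set $\X$ such that
\[
T\ge c_2\,\frac{\Nk(C_2\eps)+\ln M}{\eps^2}
\]
is necessary for each of the following tasks.
\begin{enumerate}
\item Given $T$ samples from any $D$, return a randomized predictor with
$\Err(h,\cG)\le\eps$ with probability at least $2/3$.
\item Achieve $\E[\Err_T(\cG)]\le\eps$ against every oblivious adversary.
\end{enumerate}
\end{thm}

In each round, the forecaster of Theorem~\ref{thm:main} computes an
\emph{internal forecast} $p_t\in\Delta_k$, rounds it to a random \emph{cell}
$c_t$, and outputs the value $v_{c_t}$ attached to that cell.
Subsection~\ref{sub:def} defines the rounding. Subsection~\ref{sub:round}
shows that it introduces little bias on any subset of the rounds.
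Subsection~\ref{sub:internal} constructs the internal forecasts and completes
the upper bound. Subsection~\ref{sub:lower} gives the lower bound, and
Subsection~\ref{sub:det} treats deterministic predictors. The proofs are in
the Appendix. In the first three subsections we assume $\eps\le1/2$ and aim
for error $O(\eps)$.

\subsection{Rounding by Sampling Labels}\label{sub:def}

\paragraph{Bins.}
If $k\eps^2\ge1$, let $m=\lceil\eps^{-2}\rceil$ and let $R(p)=0$ for all $p$.
Otherwise, let $m=k$ and $R=R_\lambda$ with
$\lambda=\lceil\sqrt k/\eps\rceil$. Let $V=R(\Delta_k)$ be the set of
\emph{bins}. In both cases $m\le k$, and every $p\in\Delta_k$ can be written as
\begin{equation}\label{eq:decomp}
p=w+s_wu,\qquad w=R(p),\qquad s_w=1-\|w\|_1\le\eps\sqrt m,\qquad u\in\Delta_k.
\end{equation}
If $s_w=0$, we take $u=e_1$. We write $u_t$ for the vector $u$ of $p_t$, and set
\[
d=\binom{k+m}{m},\qquad L=\lceil20\ln d\rceil,\qquad
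n_0=\lceil4kd/\eps^2\rceil.
\]
Here $d\ge k$ is the number of multisets of at most $m$ labels.

\paragraph{Windows.}
Each bin $w$ keeps its own list of the rounds with $R(p_t)=w$. The positions
in this list are divided into \emph{epochs} of length $2^Ln_0$. Every bin
starts with an empty epoch and receives a new one as soon as its current
epoch is full. Repeatedly halving an epoch gives a binary tree of intervals
of depth $L$, whose leaves have length $n_0$. We identify an interval with
the set of rounds that occupy it.

A \emph{window} $W$ is a node that is a right child, and $W^-$ is its left
sibling. The interval $W^-$ is full before any round enters $W$. From then
on, we can use the distribution
\[
Q_W=\frac1{|W^-|}\sum_{t\in W^-}u_t^{\otimes m}
\]
on $[k]^m$. Write $Q_W(\cdot\mid z_{\le j})\in\Delta_k$ for the law of
coordinate $j+1$ given that the first $j$ coordinates are $z_1,\dots,z_j$. It
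depends only on the multiset $\{z_1,\dots,z_j\}$.

\begin{algorithm}[H]
\caption{Rounding in round $t$}\label{alg:round}
\textbf{Input:} internal forecast $p_t=w+s_wu_t$.
\begin{enumerate}\itemsep0pt
\item Put round $t$ in the next position of bin $w$. Draw
$z\sim u_t^{\otimes m}$.
\item Call a window $W\ni t$ \emph{open for $z$} if
\[
\sum_{t'\in W,\ t'\le t}u_{t'}^{\otimes m}(z)\le16\sum_{t'\in W^-}u_{t'}^{\otimes m}(z).
\]
\item If at least $L/20$ windows are open, choose an open window $W$ and an
index $J\in\{0,\dots,m-1\}$ uniformly and independently. Let
\[
c=(W,\{z_1,\dots,z_J\}),\qquad v_c=w+s_w\,Q_W(\cdot\mid z_{\le J}).
\]
\item Otherwise, let $c$ be the \emph{fallback cell} of the epoch, with
$v_c=w+s_we_1$.
\end{enumerate}
\textbf{Output:} the cell $c$ and its value $v_c\in\Delta_k$.
\end{algorithm}

An open window has $Q_W(z)>0$, so $v_c$ is well defined. Let $K_t(c\mid p)$
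be the probability that Algorithm~\ref{alg:round} outputs $c$ when $p_t=p$.
The kernel $K_t$ and the values of all cells that it can output are
determined by $p_1,\dots,p_{t-1}$. The value of a cell never changes.

\begin{lem}\label{lem:count}
We have $|V|2^Ln_0\le10\,\Nk(c_0\eps)/\eps^2$ for a universal constant
$c_0>0$. If $T\ge|V|2^Ln_0$, then the cells can be named by the elements of a
set $\cC$, fixed in advance, with $k|\cC|\le\eps^2T/2$.
\end{lem}

\subsection{Correctness of the Rounding}\label{sub:round}

The first lemma turns constant information bounds for a string of $m$ labels
into an $O(1/\sqrt m)$ bound for one label. It does not depend on $k$.

\begin{lem}\label{lem:pin}
Let $\tau$, $W$ and $z\in[k]^m$ be finitely valued random variables such that
$P_{z\mid\tau}=u_\tau^{\otimes m}$. For each value of $W$, let $Q_W$ be a
distribution on $[k]^m$. Suppose that
\[
I(W;z\mid\tau)\le A_1\qquad\text{and}\qquad
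\E\,\KL(P_{z\mid W}\|Q_W)\le A_2.
\]
Let $J$ be independent and uniform on $\{0,\dots,m-1\}$, let
$q=Q_W(\cdot\mid z_{\le J})$, and let $c$ be a function of
$(W,J,z_{\le J})$. Then for every $\{0,1\}$-valued function $g_\tau$ of $\tau$,
\[
\E\big\|\E[g_\tau(u_\tau-q)\mid c]\big\|_1
\le\frac{\sqrt{2A_1}+\sqrt{2(A_2+\ln2)}}{\sqrt m}.
\]
\end{lem}

Algorithm~\ref{alg:round} is designed to make $A_1$ and $A_2$ constants.
Choosing among a constant fraction of the $L$ levels bounds $A_1$, and the
condition for being open bounds $A_2$. The next lemma shows that there are
usually enough open windows.

\begin{lem}\label{lem:fallback}
For every sequence $p_1,\dots,p_T$ and every epoch, the probabilities of
choosing the fallback cell, summed over the rounds of the epoch, are at most
$2^Ln_0/\sqrt d$.
\end{lem}

Together, these give a guarantee for every sequence of forecasts and every
subset of the rounds.

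\begin{lem}\label{lem:round}
Let $T\ge|V|2^Ln_0$. For all $p_1,\dots,p_T\in\Delta_k$ and
$g_1,\dots,g_T\in\{0,1\}$,
\[
\sum_c\Big\|\sum_tg_tK_t(c\mid p_t)(p_t-v_c)\Big\|_1\le11\eps T
\qquad\text{and}\qquad
\sum_{t,c}K_t(c\mid p_t)\|p_t-v_c\|_2\le16\eps T.
\]
\end{lem}

\subsection{Calibration and Accuracy of the Predictor}\label{sub:internal}

It remains to make $y_t-p_t$ unbiased on each group and cell. We use a set
$\Phi$ of \emph{tests}. In round $t$, a test $\phi$ is a function
$\phi_t:\Delta_k\to[-1,1]^k$ that is known once $x_t$ is revealed. There is
one test for each $g\in\cG$ and $\sigma:\cC\to\{\pm1\}^k$, and one for accuracy:
\[
\phi^{g,\sigma}_t(p)=g(x_t)\sum_cK_t(c\mid p)\,\sigma(c),
\qquad\qquad \phi^f_t(p)=f(x_t)-p.
\]

\begin{algorithm}[H]
\caption{Multiclass Multicalibration}\label{alg:main}
\textbf{Input:} groups $\cG$, predictor $f$, parameters $\eps$ and $T$. Set
$r=\lceil2\eps^{-2}\ln k\rceil$.

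For $t=1,\dots,T$:
\begin{enumerate}\itemsep0pt
\item Receive $x_t$. Give each $\phi\in\Phi$ the weight
$\exp\big(\eps\sum_{t'<t}\ip{\phi_{t'}(p_{t'})}{y_{t'}-p_{t'}}\big)$. Let
$F_t$ be the weighted average of the functions $\phi_t$.
\item Let $p^{(1)}$ be uniform on $[k]$, and let
$p^{(i+1)}_j\propto p^{(i)}_j\exp(\eps F_t(p^{(i)})_j)$ for $i<r$. Set
$p_t=p^{(i)}$ for a uniformly random $i\in[r]$.
\item Round $p_t$ to a cell $c_t$ with Algorithm~\ref{alg:round}. Predict
$v_t=v_{c_t}$ and receive $y_t$.
\end{enumerate}
\textbf{Output (batch setting):} the predictor $h$ that, on input $x$, picks
a uniform $t\in[T]$ and repeats round $t$ from its saved state, with $x$ in
place of $x_t$ and with fresh randomness.
\end{algorithm}

\begin{lem}\label{lem:internal}
If $\ln(|\Phi|/\delta)\le\eps^2T$, then with probability at least $1-\delta$,
every $\phi\in\Phi$ satisfies $\sum_t\ip{\phi_t(p_t)}{y_t-p_t}\le6\eps T$.
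\end{lem}

Theorem~\ref{thm:main} follows by writing $y_t-v_t=(y_t-p_t)+(p_t-v_t)$ and
applying Lemmas~\ref{lem:internal} and~\ref{lem:round} to the two terms. The
details are in Appendix~\ref{app:internal}.

\subsection{Optimality of the Sample Complexity}\label{sub:lower}

Let $\gamma=80\eps$ and $\theta=1/(30000\eps)$. We take $C_2$ large enough,
so in particular $\gamma\le1/8$. By Lemma~\ref{lem:N}, there are
$N=\lceil\Nk(C_2\eps)\rceil$ points of $\Delta_k$ with pairwise distances at
least $6/\theta$. Let $\X\subset\Delta_k$ be their image under
$u\mapsto u/2+(e_1+e_2)/4$. The points of $\X$ have pairwise distances at
least $3/\theta$, and their first two coordinates are at least $1/4$. For
$b\in\{\pm1\}^{\X}$, let $D_b$ draw $x$ uniformly from $\X$ and draw $y$ from
\[
p_b(x)=x+\gamma b_x(e_1-e_2).
\]
One family of groups forces a predictor to reveal most of the hidden signs.

\begin{lem}\label{lem:decode}
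There is a family $\cG$ of $O(\eps^{-3}\ln N)$ groups on $\X$ such that, for
every $b$ and every randomized predictor $h$ with $\Err(h,\cG)\le\eps$ under
$D_b$,
\[
\P_{x,\ v\sim h(x)}\big[\,b_x\ip{e_1}{v-x}>0\,\big]\ge4/5.
\]
\end{lem}

Learning the signs is expensive, by Assouad's argument.

\begin{lem}\label{lem:assouad}
Let $b$ and $x$ be independent and uniform. If a procedure that receives $x$
and at most $T$ independent samples from $D_b$ outputs $b_x$ with probability
at least $8/15$, then $T\ge N/(7200\gamma^2)$.
\end{lem}

These two lemmas give the first term of Theorem~\ref{thm:lower}. The second
term follows from standard arguments, which we include in
Appendix~\ref{app:lower}.

\subsection{Deterministic Predictors}\label{sub:det}

In the batch setting with many classes, a simpler algorithm reaches the
exponent $O(1/\eps^2)$ with a deterministic predictor. It also allows a
different group for each prediction value. The algorithm splits cells along
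groups, as in \cite{GKRSW22}, but never merges them, and it measures progress
by Shannon entropy, as in \cite{Tao06}.

\begin{thm}\label{thm:det}
Let $\eps,\delta\in(0,1)$. Given $f$, $\cG$ and
$n=k^{O(1/\eps^2)}\ln(2|\cG|/\delta)$ samples, one can find in time
polynomial in $n$ and $|\cG|$ a deterministic predictor $h$ such that, with
probability at least $1-\delta$,
\[
\sum_v\max_{g\in\cG}\big\|\E\big[g(x)(y-v)\one[h(x)=v]\big]\big\|_1\le\eps
\quad\text{and}\quad
\E\|h(x)-y\|_2^2\le\E\|f(x)-y\|_2^2+\eps.
\]
\end{thm}

By Theorem~\ref{thm:lower}, this exponent is optimal up to a constant factor
when $k\ge\eps^{-3}$.

\section{Conclusion}

We determined the cost of multiclass multicalibration under the $\ell_1$
error, in the batch and online settings, up to a constant factor in the
error. In both settings it is governed by the Euclidean packing number of the
simplex, and so it is polynomial in the number of classes at every fixed
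error.

Two questions remain. Our deterministic predictors match the lower bound for
$k\ge\eps^{-3}$, and we do not know whether they can match it for all $k$ and
$\eps$. Also, Algorithm~\ref{alg:main} enumerates the groups, and it would be
useful to obtain the same guarantees from a learning oracle for $\cG$.

\appendix

\section{Proofs from Section \ref{sec:prelim}}

\begin{proof}[Proof of Lemma \ref{lem:N}]
Let $a=k\eps^2$. Then
\[
\ln\Nk(\eps)=\frac{k(1+\ln a)}{a}\quad\text{if }a\ge1,\qquad
\ln\Nk(\eps)=k+\frac{k-1}2\ln\frac1a\quad\text{if }a\le1.
\]

\emph{Part 1.} Suppose first that $a\le4900$, and let $j=k-1$. The simplex
has $j$-dimensional volume $\sqrt k/j!\ge j^{-j}$, and a ball of radius
$\rho$ has volume at most $(2\pi e/j)^{j/2}\rho^j$. The balls around a
maximal $\rho$-separated set cover the simplex, so such a set has at least
$(5\rho\sqrt k)^{-j}$ points. In this range of $a$, both cases of
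\eqref{eq:N} give $\Nk(\eps)\le(70e^2/\sqrt a)^{j}$. Since $350e^2<3000$, the
choice $\rho=\eps/3000$ works.

Now suppose that $a>4900$. Let $j=\lceil4/\eps^2\rceil\le5/\eps^2$ and
$q=\lfloor k/j\rfloor\ge a/10$. A Hamming ball of radius $j/2$ in $[q]^j$ has
at most $2^jq^{j/2}$ points. A greedy choice therefore gives at least
\[
(q/4)^{j/2}\ge(a/40)^{2/\eps^2}\ge(ea)^{1/\eps^2}
\]
words with pairwise Hamming distances at least $j/2$. Identify $[j]\times[q]$
with a subset of $[k]$, and map a word $\omega$ to the uniform distribution
on the pairs $(i,\omega_i)$. The squared distances between these
distributions are at least $1/j\ge\eps^2/5$.

\emph{Part 2.} For $a\ge1$ this is immediate. For $a\le1$ we have
$\ln\Nk(\eps)\le k(1+\ln(1/a))\le k/a=\eps^{-2}$.

\emph{Part 3.} Let $A=c_0^{-2}$ and consider the ratio
$\ln\Nk(c_0\eps)/\ln\Nk(\eps)$. If $a\ge A$, the ratio equals
$A(1+\ln(a/A))/(1+\ln a)$, which is at least $A/(1+\ln A)$. If $1\le a<A$, it
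is at least
\[
\frac{a}{1+\ln a}\Big(1+\frac14\ln\frac Aa\Big).
\]
Both factors are at least one, and one of $a$ and $A/a$ is at least
$\sqrt A$. In all cases the ratio exceeds $64$ once $A$ is a large enough
constant.
\end{proof}

\section{Proofs from Subsection \ref{sub:def}}

\begin{proof}[Proof of Lemma \ref{lem:count}]
We have $2^L\le2d^{14}$ and $n_0\le5d^2/\eps^2$. For the first claim it is
therefore enough to show that $|V|d^{16}\le\Nk(c_0\eps)$.

If $k\eps^2\ge1$, then $|V|=1$ and $\eps^{-2}\le m\le\min(k,2\eps^{-2})$. Hence
\[
d\le(2ek/m)^m\le(ek/m)^{2m}\le\Nk(\eps)^4,
\]
and part 3 of Lemma~\ref{lem:N} applies.

If $k\eps^2<1$, then $d\le4^k$ and $k\le\lambda\le2\sqrt k/\eps$. For
$w\in V$, the vector $\lambda w$ has nonnegative integer coordinates whose
sum lies in $(\lambda-k,\lambda]$. Thus
\[
|V|\le k\binom{\lambda+k-1}{k-1}\le k\Big(\frac{4e\lambda}{k}\Big)^{k-1}
\le k\Big(\frac{8e}{\eps\sqrt k}\Big)^{k-1}.
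\]
So $|V|d^{16}\le c_0^{-(k-1)}\Nk(\eps)=\Nk(c_0\eps)$ for a small constant $c_0$.

For the second claim, number the epochs in order of creation. There are at
most $|V|+T/(2^Ln_0)\le2T/(2^Ln_0)$ of them. An epoch has one fallback cell
and $2^L-1$ windows, each with at most $d$ cells. Name a cell by the number
of its epoch and, unless it is a fallback cell, by its node in the tree and
its multiset. This takes at most $2Td/n_0\le\eps^2T/(2k)$ names.
\end{proof}

\section{Proofs from Subsection \ref{sub:round}}

\begin{proof}[Proof of Lemma \ref{lem:pin}]
Let $\xi=e_{z_{J+1}}$ and write $u_\tau-q=(u_\tau-\xi)+(\xi-q)$.

Both $g_\tau$ and $c$ are functions of $(\tau,W,J,z_{\le J})$. By Jensen's
inequality, Pinsker's inequality and the chain rule,
\begin{align*}
\E\big\|\E[g_\tau(u_\tau-\xi)\mid c]\big\|_1
&\le\E\big\|u_\tau-\E[\xi\mid\tau,W,J,z_{\le J}]\big\|_1\\
&\le\Big(\frac2m\sum_{j=0}^{m-1}
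\E\,\KL\big(P_{z_{j+1}\mid\tau,W,z_{\le j}}\,\|\,u_\tau\big)\Big)^{1/2}
=\Big(\frac2m\,\E\,\KL\big(P_{z\mid\tau,W}\,\|\,u_\tau^{\otimes m}\big)\Big)^{1/2}.
\end{align*}
The last expectation equals $I(W;z\mid\tau)\le A_1$.

The variables $g_\tau$, $c$ and $q$ are also functions of
$(g_\tau,W,J,z_{\le J})$. The same steps give
\[
\E\big\|\E[g_\tau(\xi-q)\mid c]\big\|_1
\le\E\big\|\E[\xi\mid g_\tau,W,J,z_{\le J}]-q\big\|_1
\le\Big(\frac2m\,\E\,\KL\big(P_{z\mid g_\tau,W}\,\|\,Q_W\big)\Big)^{1/2}.
\]
Here the last expectation equals
$I(g_\tau;z\mid W)+\E\,\KL(P_{z\mid W}\|Q_W)$. It is at most $\ln2+A_2$,
because $g_\tau$ is a bit.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fallback}]
Whether a window is open for $z$ depends only on the multiset of $z$. Fix a
multiset $Z$ of $m$ labels. For a node $U$ of the tree, let $\mu_Z(U)$ be the
sum, over the rounds $t\le T$ in $U$, of the probability that $m$ draws from
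$u_t$ form $Z$. Unoccupied positions contribute zero.

Call a window $W$ \emph{safe} if $\mu_Z(W)\le16\mu_Z(W^-)$. A safe window is
open for $Z$ in all of its rounds. For a node $U$ with children $W^-$ and $W$,
\[
\sqrt{\mu_Z(W^-)}+4^{-\one[W\text{ is safe}]}\sqrt{\mu_Z(W)}
\le\tfrac54\sqrt{\mu_Z(U)}.
\]
Indeed, both terms are at most $\sqrt{\mu_Z(U)}$. If $W$ is safe, the second
term is at most a quarter of this. If $W$ is not safe, the first term is.

For a leaf $U$, let $a_Z(U)$ be the number of safe windows that contain it.
Induction on the depth gives
\[
\sum_{\text{leaves }U}4^{-a_Z(U)}\sqrt{\mu_Z(U)}
\le(5/4)^L\sqrt{\mu_Z(\text{root})}.
\]
A round in $U$ that draws $Z$ can use the fallback cell only if
$a_Z(U)<L/20$. Since $\mu_Z(U)\le n_0$ for a leaf,
\[
\sum_{\text{leaves }U:\ a_Z(U)<L/20}\mu_Z(U)
\le\sqrt{n_0}\;4^{L/20}\,(5/4)^L\sqrt{\mu_Z(\text{root})}.
\]
There are at most $d$ multisets, and $\sum_Z\mu_Z(\text{root})\le2^Ln_0$. By
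the Cauchy--Schwarz inequality, the sum of the right-hand side over $Z$ is at
most
\[
2^Ln_0\sqrt d\,\Big(\frac{5\cdot4^{1/20}}{4\sqrt2}\Big)^L
\le2^Ln_0\sqrt d\;e^{-L/20}\le\frac{2^Ln_0}{\sqrt d}.
\]
We used $5\cdot4^{1/20}/(4\sqrt2)<0.95<e^{-1/20}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:round}]
Fix the two sequences. Draw $\tau$ uniformly from $[T]$ and run
Algorithm~\ref{alg:round} for round $\tau$ to obtain $z$, $W$ and $J$. If the
fallback cell is chosen, set $W=\bot$ and draw $J$ anyway. For the analysis
only, let $Q_\bot$ be the law of $z$ given $W=\bot$. There are at most
$2T/(2^Ln_0)$ epochs, so Lemma~\ref{lem:fallback} gives
\begin{equation}\label{eq:bot}
\P[W=\bot]\le2/\sqrt d\le2/\sqrt m.
\end{equation}

\emph{The bound $A_1$.} At most $L$ windows contain $\tau$. Let $\nu_\tau$ be
a distribution that gives mass $1/(2L)$ to each of them and the remaining
mass to $\bot$. Given $(\tau,z)$, each window is chosen with probability at
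most $20/L$. So $P_{W\mid\tau,z}\le40\,\nu_\tau$ pointwise, and
\[
I(W;z\mid\tau)\le\E\,\KL(P_{W\mid\tau,z}\|\nu_\tau)\le\ln40.
\]

\emph{The bound $A_2$.} Fix a nonempty window $U$ and a string $\zeta$. The
rounds in which $U$ is open for $\zeta$ form an initial segment of $U$.
Applying the definition of openness to the last of them gives
\[
\P[W=U,\ z=\zeta]\le\frac{20}{LT}\cdot16\sum_{t\in U^-}u_t^{\otimes m}(\zeta)
=\beta_UQ_U(\zeta),\qquad\text{where }\beta_U=\frac{320|U^-|}{LT}.
\]
The bound $\P[W=U,\ z=\zeta]\le\beta_UQ_U(\zeta)$ also holds for $U=\bot$
with $\beta_\bot=1$. Each round lies in at most $L$ left children, so
$\sum_U\beta_U\le321$. By Jensen's inequality,
\[
\E\,\KL(P_{z\mid W}\|Q_W)\le\sum_U\P[W=U]\ln\frac{\beta_U}{\P[W=U]}\le\ln321.
\]

\emph{The first claim.} Let $c=(W,\{z_1,\dots,z_J\})$ and
$q=Q_W(\cdot\mid z_{\le J})$, which is a function of $c$ when $W\ne\bot$.
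This also holds for $W=\bot$, since $Q_\bot$ is invariant under permutations.
As $\sqrt{2\ln40}+\sqrt{2\ln642}<7$, Lemma~\ref{lem:pin} gives
\begin{equation}\label{eq:seven}
\E\big\|\E[g_\tau(u_\tau-q)\mid c]\big\|_1\le7/\sqrt m.
\end{equation}
If $W\ne\bot$, then $c$ is the cell that the algorithm outputs, and
$p_\tau-v_c=s_w(u_\tau-q)$. The factor $s_w\le\eps\sqrt m$ is constant on the
cell. These cells therefore contribute at most $7\eps T$. On a fallback cell
the difference is $s_w(u_\tau-e_1)$, so by \eqref{eq:bot} the fallback cells
contribute at most $4\eps T$.

\emph{The second claim.} Let $\hat u$ be the empirical distribution of
$z_1,\dots,z_J$, with $\hat u=0$ if $J=0$. Given $\tau$, the labels are
independent draws from $u_\tau$. Hence
\[
\E\|u_\tau-\hat u\|_2\le\frac1m\Big(1+\sum_{j=1}^{m-1}j^{-1/2}\Big)\le\frac3{\sqrt m}.
\]
Since $\hat u$ is a function of $c$, Jensen's inequality gives
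$\E\|\hat u-\E[u_\tau\mid c]\|_2\le3/\sqrt m$. By \eqref{eq:seven} with all
$g_t=1$, we also have $\E\|\E[u_\tau\mid c]-q\|_2\le7/\sqrt m$. Thus
$\E\|u_\tau-q\|_2\le13/\sqrt m$, and the cells with $W\ne\bot$ contribute at
most $13\eps T$. By \eqref{eq:bot}, the fallback cells contribute at most
$2\sqrt2\,\eps T$.
\end{proof}

\section{Proofs from Subsection \ref{sub:internal}}\label{app:internal}

\begin{proof}[Proof of Lemma \ref{lem:internal}]
Step 2 runs exponential weights on $[k]$ with gains
$F_t(p^{(i)})\in[-1,1]^k$. The standard regret bound gives, for every label $y$,
\[
\frac1r\sum_{i=1}^r\ip{F_t(p^{(i)})}{y-p^{(i)}}
\le\frac{\ln k}{\eps r}+\frac\eps2\le\eps.
\]
So, conditioned on the earlier rounds and on $(x_t,y_t)$, the expectation of
$\ip{F_t(p_t)}{y_t-p_t}$ is at most $\eps$.

Let $Z_t$ be the total weight of the tests after round $t$, so that
$Z_0=|\Phi|$. We have $|\ip{\phi_t(p_t)}{y_t-p_t}|\le2$, and $e^a\le1+a+a^2$
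for $|a|\le1$. Therefore
\[
Z_t\le Z_{t-1}\big(1+\eps\ip{F_t(p_t)}{y_t-p_t}+4\eps^2\big),
\]
and $\E Z_T\le|\Phi|e^{5\eps^2T}$. By Markov's inequality,
$Z_T\le e^{6\eps^2T}$ with probability at least $1-\delta$. The weight of
each test is at most $Z_T$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $T\ge(10\,\Nk(c_0\eps)+2\ln(2|\cG|/\delta))/\eps^2$. We prove
the theorem with errors $64\eps$ and failure probability $3\delta$. The
statement then follows by rescaling $\eps$ and $\delta$.

By Lemma~\ref{lem:count}, we have $T\ge|V|2^Ln_0$. Since
$|\Phi|\le2|\cG|2^{k|\cC|}$, we also have $\ln(|\Phi|/\delta)\le\eps^2T$. So
Lemmas~\ref{lem:round} and~\ref{lem:internal} apply. Attach to each test a
score in $[-2,2]$:
\[
S_t^{g,\sigma}=g(x_t)\ip{\sigma(c_t)}{y_t-v_{c_t}},\qquad
S_t^f=\|v_{c_t}-y_t\|_2^2-\|f(x_t)-y_t\|_2^2.
\]
Let $\bar S_t$ be the expectation of $S_t$ over $c_t\sim K_t(\cdot\mid p_t)$,
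given the earlier rounds and $(x_t,y_t,p_t)$.

\emph{Online setting.} Assume the event of Lemma~\ref{lem:internal}.
Lemma~\ref{lem:round} holds for all sequences, so we may apply it to the
realized $p_t$ and $g_t=g(x_t)$. This gives
\[
\sum_t\bar S_t^{g,\sigma}
=\sum_t\ip{\phi_t^{g,\sigma}(p_t)}{y_t-p_t}
+\sum_c\Big\langle\sigma(c),\sum_tg(x_t)K_t(c\mid p_t)(p_t-v_c)\Big\rangle
\le17\eps T.
\]
For accuracy, we use
$\|p_t-y_t\|_2^2-\|f(x_t)-y_t\|_2^2\le2\ip{f(x_t)-p_t}{y_t-p_t}$. Together
with \eqref{eq:lip} and the same two lemmas, it gives
\[
\sum_t\bar S_t^f\le12\eps T+2\sqrt2\cdot16\eps T\le58\eps T.
\]
By Lemma~\ref{lem:azuma} and a union bound over $\Phi$, with probability at
least $1-\delta$ every test has $\sum_tS_t\le\sum_t\bar S_t+3\eps T$. The
prediction is a function of the cell, so
$T\cdot\Err_T(\cG)\le\max_{g,\sigma}\sum_tS_t^{g,\sigma}\le20\eps T$. The
excess squared error is at most $61\eps T$.

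\emph{Batch setting.} Feed the samples to Algorithm~\ref{alg:main} in order.
Let $\tilde S_t$ be the expectation of $S_t$ given only the first $t-1$
rounds. By Lemma~\ref{lem:azuma} and another union bound, with probability at
least $1-\delta$ every test has $\sum_t\tilde S_t\le\sum_tS_t+3\eps T$.

The output $h$ maps $x$ to a random cell $c$ and predicts $v_c$. This value
does not depend on which round $h$ repeats, because values are fixed before
they can be used and never change. For a fresh $(x,y)\sim D$, we get
\[
\E\big[g(x)\ip{\sigma(c)}{y-v_c}\big]=\frac1T\sum_t\tilde S_t^{g,\sigma}\le23\eps.
\]
Maximizing over $g$ and $\sigma$ gives $\Err(h,\cG)\le23\eps$. In the same
way, the excess squared error is $\frac1T\sum_t\tilde S_t^f\le64\eps$.

\emph{Running time.} For a fixed $g$, the weight of $\phi^{g,\sigma}$ has the
form $\exp(\sum_{c,j}\sigma(c)_jA_{g,c,j})$. The sum of these weights over
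$\sigma$ is $\prod_{c,j}2\cosh A_{g,c,j}$, and the weighted mean of
$\sigma(c)_j$ is $\tanh A_{g,c,j}$. So $F_t$ can be evaluated from
$k|\cG||\cC|+1$ stored numbers. The kernel $K_t(\cdot\mid p)$ is computed by
summing over at most $d$ multisets. Finally, $k$, $d$, $r$, $|V|$ and $|\cC|$
are all at most $T$.
\end{proof}

\section{Proofs from Subsection \ref{sub:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma \ref{lem:decode}]
\emph{Choosing directions.} For every real $a\neq0$,
\[
|\sin a|/|a|\le(1+a^2/3)^{-1/2}.
\]
For $|a|\ge\pi$ this follows from $a^{-2}+1/3<1$. For $|a|<\pi$, pair the
terms $\pm n$ in $\sin^{-2}a=\sum_{n\in\mathbb Z}(a-n\pi)^{-2}$ and use
convexity to get $\sin^{-2}a\ge a^{-2}+1/3$.

Let $\sigma$ be uniform on $[-1,1]^k$, and let $a=\theta(x-x')$ for distinct
$x,x'\in\X$. Then $\|a\|_2\ge3$, and so, reading $\sin0/0$ as $1$,
\[
\E\cos\ip\sigma a=\prod_j\frac{\sin a_j}{a_j}\le(1+\|a\|_2^2/3)^{-1/2}\le\frac12.
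\]
For a finite list $\Sigma$ of vectors in $[-1,1]^k$, define a pseudometric
$\rho$ on $\Delta_k$ by
\[
\rho(u,u')^2=\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}
\big(1-\cos(\theta\ip\sigma{u-u'})\big)
=\frac1{2|\Sigma|}\sum_{\sigma\in\Sigma}
\big|e^{\mathrm i\theta\ip\sigma u}-e^{\mathrm i\theta\ip\sigma{u'}}\big|^2.
\]
By Hoeffding's inequality and a union bound over pairs, there is a list of
size $O(\ln N)$ with $\rho(x,x')\ge1/2$ for all distinct $x,x'\in\X$.
Similarly, there are $n=O(\eps^{-2}\ln N)$ functions $\chi_i:\X\to\{\pm1\}$
such that $|\frac1n\sum_i\chi_i(x)\chi_i(x')|\le\eps$ for all distinct $x,x'$.

\emph{The groups.} Let $\Psi$ consist of the functions $\chi_i$ and the
functions $\cos(t\ip\sigma x)$ and $\sin(t\ip\sigma x)$ for $\sigma\in\Sigma$
and $t\in[0,\theta]$. Let $\Psi_0\subset\Psi$ be obtained by restricting $t$
to multiples of $\eps$. Set $\ell=\lceil2/\eps\rceil$. The family $\cG$
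consists of $\X$ and the sets $\{\psi\ge-1+2i/\ell\}$ for $\psi\in\Psi_0$ and
$i\in[\ell]$. It has size $O(\eps^{-3}\ln N)$ and does not depend on $b$.

Since $|\ip\sigma x|\le1$, each $\psi\in\Psi$ is uniformly within $\eps$ of
some $\psi_0\in\Psi_0$. In turn, $\psi_0$ is within $\eps$ of
$-1+\frac2\ell\sum_{i\in[\ell]}\one[\psi_0\ge-1+2i/\ell]$. This is a
combination of groups whose coefficients have absolute sum $3$. So
$\Err(h,\cG)\le\eps$ implies that
\begin{equation}\label{eq:psi}
\big|\E\big[\psi(x)\ip{a(v)}{p_b(x)-v}\big]\big|\le3\eps+2\cdot2\eps=7\eps
\end{equation}
for all $\psi\in\Psi$ and $a:\Delta_k\to[-1,1]^k$. Here we replaced $y$ by
$p_b(x)$, using that $y$ and $v$ are independent given $x$.

\emph{The prediction identifies the input.} For $\sigma\in\Sigma$,
\[
1-\cos(\theta\ip\sigma{x-v})=\int_0^\theta\sin(t\ip\sigma{x-v})\,\ip\sigma{x-v}\,dt.
\]
Replacing the last factor by $\ip\sigma{p_b(x)-v}$ changes the integrand by
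at most $2\gamma$. Now expand
\[
\sin(t\ip\sigma{x-v})=\sin(t\ip\sigma x)\cos(t\ip\sigma v)
-\cos(t\ip\sigma x)\sin(t\ip\sigma v),
\]
and apply \eqref{eq:psi} with $a(v)=\cos(t\ip\sigma v)\,\sigma$ and with
$a(v)=\sin(t\ip\sigma v)\,\sigma$. This gives
\[
\E\,\rho(x,v)^2\le\theta(14\eps+2\gamma)=174\,\theta\eps.
\]
Let $\hat x(v)$ be a point of $\X$ nearest to $v$ under $\rho$. If
$\hat x(v)\ne x$, then $\rho(x,v)\ge1/4$. By Markov's inequality,
$\P[\hat x(v)\ne x]\le16\cdot174\,\theta\eps<1/10$.

\emph{The prediction identifies the sign.} Let $s(v)$ be the sign of
$\ip{e_1}{p_b(\hat x(v))-v}$. Apply \eqref{eq:psi} with $\psi=\chi_i$ and
$a(v)=\chi_i(\hat x(v))s(v)e_1$, and average over $i$. The event
$\hat x(v)\ne x$ contributes at most $\eps$ in absolute value to this
average. Hence
\[
\E\big[\one[\hat x(v)=x]\cdot|\ip{e_1}{p_b(x)-v}|\big]\le8\eps=\gamma/10.
\]
By Markov's inequality and a union bound, $|\ip{e_1}{p_b(x)-v}|<\gamma$ with
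probability at least $4/5$. On this event, $b_x\ip{e_1}{v-x}>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:assouad}]
Condition on $x$ and on all signs other than $b_x$. The two possible label
distributions at $x$ differ by $2\gamma$ in two coordinates, and these
coordinates are at least $1/8$. Their KL divergence is at most their $\chi^2$
divergence, which is at most $64\gamma^2$. A sample has feature $x$ with
probability $1/N$. By Pinsker's inequality, the two laws of $T$ samples have
total variation distance at most $\sqrt{32T\gamma^2/N}$. The success
probability is therefore at most $\frac12+\frac12\sqrt{32T\gamma^2/N}$, and
the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We give one family for each term and use the one with the larger bound.

\emph{The first term.} Use the family of Lemma~\ref{lem:decode}. By part 2 of
Lemma~\ref{lem:N}, it has $O(\eps^{-5}\ln k)$ groups. Given a batch learner,
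guess $b_x$ by the sign of $\ip{e_1}{v-x}$ for $v\sim h(x)$. The guess is
correct with probability at least $\frac23\cdot\frac45=\frac8{15}$, and
Lemma~\ref{lem:assouad} gives $T=\Omega(N/\eps^2)$.

Given an online forecaster, run it on independent samples from $D_b$, and let
$\tau$ be uniform on $[T]$. For fixed $b$, the law of $v_\tau$ given $x_\tau$
is a randomized predictor $h_b$, and $y_\tau$ is independent of $v_\tau$
given $x_\tau$. For all $g$ and $a$,
\[
\E\big[g(x_\tau)\ip{a(v_\tau)}{y_\tau-v_\tau}\big]\le\E[\Err_T(\cG)]\le\eps.
\]
So Lemma~\ref{lem:decode} applies to $h_b$. The prediction $v_\tau$ is
computed from $x_\tau$ and fewer than $T$ independent samples, and
Lemma~\ref{lem:assouad} again gives $T=\Omega(N/\eps^2)$.

\emph{The second term.} Let $\X$ have $N=\lfloor\log_2M\rfloor$ points, and
let $\cG$ contain all of its subsets.

In the batch setting, take $x$ uniform and
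$p_b(x)=(e_1+e_2)/2+\gamma b_x(e_1-e_2)$. Let $\bar h(x)$ be the expected
first coordinate of $h(x)$. Using the set where $\bar h(x)>p_b(x)_1$ and its
complement, we see that $\Err(h,\cG)\le\eps$ implies
$\E|\bar h(x)-p_b(x)_1|\le2\eps=\gamma/40$. The sign of $\bar h(x)-1/2$ then
equals $b_x$ with probability at least $39/40$. The proof of
Lemma~\ref{lem:assouad} applies without change and gives $T=\Omega(N/\eps^2)$.

In the online setting, cycle through $N'=\min(N,T)$ points, and draw each
label uniformly from $\{e_1,e_2\}$. Write $y_{t,1}$ and $v_{t,1}$ for first
coordinates, and let
\[
A_x=\sum_{t:\,x_t=x}\one[v_{t,1}>\tfrac12]\,(\tfrac12-y_{t,1}),\qquad
A'_x=\sum_{t:\,x_t=x}\one[v_{t,1}\le\tfrac12]\,(y_{t,1}-\tfrac12).
\]
The group $\{x:A_x>0\}$ shows that
$T\cdot\Err_T(\cG)\ge\sum_x\max(A_x,0)$, and the same holds for $A'_x$. Both
variables have mean zero, so
\[
T\cdot\E[\Err_T(\cG)]\ge\frac14\sum_x\big(\E|A_x|+\E|A'_x|\big)
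\ge\frac14\sum_x\E\Big|\sum_{t:\,x_t=x}(y_{t,1}-\tfrac12)\Big|
=\Omega(\sqrt{N'T}).
\]
For $\eps$ below a small constant, this rules out $N'=T$ and gives
$T=\Omega(N/\eps^2)$.
\end{proof}

\section{Proofs from Subsection \ref{sub:det}}

\begin{proof}[Proof of Theorem \ref{thm:det}]
We obtain both bounds with $5\eps$ in place of $\eps$, which is enough. Write
$\hat\E$ for expectation over the sample. Let $\lambda=\lceil\eps^{-2}\rceil$,
and start with the partition of $\X$ by the value of $R_\lambda(f(x))$. It
has at most $(k+1)^\lambda$ cells.

For a cell $c$, let $v_c$ be its empirical mean label, chosen arbitrarily in
$\Delta_k$ if $c$ contains no sample. Let $g_c\in\cG$ maximize
$\|\hat\E[g(x)(y-v_c)\one[x\in c]]\|_1$. If these maxima sum to at most
$\eps$, stop and output $h(x)=v_c$ for $x\in c$. Otherwise, split every cell
$c$ according to $g_c$ and repeat.

\emph{Termination.} Within a cell that contains a sample, the empirical law
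of $(g_c(x),y)$ is at $\ell_1$ distance
$2\|\hat\E[g_c(x)(y-v_c)\mid x\in c]\|_1$ from the product of its marginals.
By Pinsker's and Jensen's inequalities, each round of splits lowers the
empirical entropy of $y$ given the cell by at least $2\eps^2$. So there are
at most $r=\lfloor\ln k/(2\eps^2)\rfloor$ such rounds, and at most
$B=(k+1)^\lambda2^r=k^{O(1/\eps^2)}$ cells.

\emph{Calibration.} Let $\mathcal A$ contain the intersections of an initial
cell with at most $r+1$ groups or complements of groups. Then
$|\mathcal A|\le(k+1)^\lambda(2|\cG|+1)^{r+1}$. Take
\[
n=O\big((kB/\eps)^2\ln(2k|\mathcal A|/\delta)\big)=k^{O(1/\eps^2)}\ln(2|\cG|/\delta).
\]
By Hoeffding's inequality, with probability at least $1-\delta$ the sample
estimates $\P[x\in A,\ y=e_j]$ within $\eps/(kB)$ for all $A\in\mathcal A$
and $j\in[k]$. On this event, for all $A\in\mathcal A$ and $v\in\Delta_k$,
\[
\big\|\E[(y-v)\one[x\in A]]-\hat\E[(y-v)\one[x\in A]]\big\|_1\le2\eps/B.
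\]
Summing over the cells gives
$\sum_c\max_g\|\E[g(x)(y-v_c)\one[x\in c]]\|_1\le3\eps$. Merging cells with
equal values does not increase this sum.

\emph{Accuracy.} Let $\bar y_c=\E[y\mid x\in c]$. The last display with $A=c$
gives $\E\|v_c-\bar y_c\|_2^2\le\E\|v_c-\bar y_c\|_1\le2\eps$, where $c$ is
the cell of $x$. The vector $R_\lambda(f(x))$ is constant on each cell, so
\[
\E\|h(x)-y\|_2^2=\E\|\bar y_c-y\|_2^2+\E\|v_c-\bar y_c\|_2^2
\le\E\|R_\lambda(f(x))-y\|_2^2+2\eps.
\]
Finally, $\|f(x)-R_\lambda(f(x))\|_2^2\le1/\lambda\le\eps^2$. By
\eqref{eq:lip}, the right-hand side is at most $\E\|f(x)-y\|_2^2+5\eps$.
\end{proof}

\end{document}
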